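\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\steps}{\mathit{steps}}
\newcommand{\blind}{\mathit{blind}}
\newcommand{\pn}{\mathit{pn}}
\newcommand{\pbr}{\mathit{pbr}}

\title{Beneficial Local Descent When the Average Neighbourhood Weight Is Below One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
This paper studies when local descent reaches a target cost in fewer expected steps than blind search, in Wallace's model of neighbourhoods with the full Neighbours Similar Fitness property.
The known proofs need an average neighbourhood weight of at least one, and the remaining case was left open.
We prove that local descent to the optimum is beneficial without this assumption, provided that the cost probabilities are nondecreasing up to twice the starting cost, and that at every level of the descent a neighbour is no more likely than a random point to have the current cost.
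The factor two is best possible, and the second condition cannot be imposed at the starting level alone.
For log-concave cost probabilities the weights at the starting level do suffice to bound the gain of the whole descent.
Finally, for nondecreasing cost probabilities, we give a bound for arbitrary targets. It contains the earlier bounds and, unlike them, carries over to continuous costs.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Local descent and blind search}
Local descent repeatedly evaluates a random neighbour of the current solution, and moves there if the cost improves.
Blind search evaluates independent random points of the search space.
Wallace \cite{W21} asked for minimal conditions under which the first is at least as fast as the second.
His conditions concern the \emph{weight} $r(j,\delta)$. This is the factor by which a cost at distance $\delta$ from $j$ is more probable among the neighbours of cost $j$ than in the whole search space.
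The full Neighbours Similar Fitness (NSF) property says that the weight falls as $\delta$ or $j$ grows, and that neighbourhoods are not skewed towards worse costs.

\subsection{The average weight}
Let the optimum cost be $0$, and let $\bar r(k)$ be the average of $r(k,1),\ldots,r(k,k)$.
From a good enough cost $k$, a single step is beneficial under NSF if either $\bar r(k)\ge 1$, or neighbours do not too often have equal cost \cite[Theorem 5]{W21}.
For a complete descent, the main theorem of that paper covers only the first alternative \cite[Theorem 7]{W21}.
The case $\bar r(k)<1$ is listed there as an open problem, together with the extension to continuous costs.

\subsection{Goal of this paper}
Our main result, theorem \ref{thm:main}, supplies the second alternative.
Under full NSF, if the conditions for a beneficial single step hold at every level from $k$ downwards, then the whole descent is beneficial.
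The average weight can then be arbitrarily close to $1/2$.
The theorem also gives a sharp bound when equal costs are more frequent.

The same method yields three further bounds, all under full NSF.
Theorem \ref{thm:logconcave} shows that, for log-concave cost probabilities, the whole descent gains at least the factor that the weights guarantee for its first step.
Theorem \ref{thm:target} treats arbitrary targets when the cost probabilities are nondecreasing, and contains the bounds of \cite{W21,W24} as special cases.
Theorem \ref{thm:continuous} is its continuous counterpart.

\section{Related Work}
The no free lunch theorems \cite{nfl} show that some assumption is needed before any method can beat blind search.
Wallace and Aleti \cite{WA} proposed NSF as such an assumption and analysed a single step.
The model of local descent used here is from \cite{W21}, where the use of averages in the proof is credited to David Cohen.

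The closest later work is Wallace's sequel \cite{W24}, which renames NSF as Neighbours Similar Cost and allows a target cost $t$.
Its descent theorem (appendix B there) assumes full NSF and nondecreasing cost probabilities.
It requires the average weight down to the target to be at least the probability of a cost at most $t$, divided by the probability of cost exactly $t$.
For $t=0$ this is again $\bar r(k)\ge1$.
That paper also studies a hybrid of descent and blind search, which we do not consider.

We use the additive drift argument of He and Yao \cite{HY}.
Writing a hitting time as the sum of the times spent at each level is the basis of the fitness level methods of Doerr and K\"otzing \cite{DK} and of He and Zhou \cite{HZ}.
Our lemma \ref{lem:cut} is an instance of the standard duality between these two views.
The new work lies in choosing the multipliers for that lemma, and in the estimates of \ref{app:main}.

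Bulger and Wood \cite{BW} analyse hesitant adaptive search for both discrete and continuous costs.
There an improving point follows the search space distribution restricted to better costs, which corresponds to weights that do not depend on $\delta$.

\section{Properties needed for local descent to be beneficial}
\subsection{Definitions}
We follow \cite{W21}. Costs are the integers $0,\ldots,k_{max}$.
\begin{itemize}
\item $p(i)$ is the probability that a random point has cost $i$. It is zero outside the cost range, and $p(0)>0$. We write $p^<(j)=\sum_{i<j}p(i)$.
\item $\pn(j,i)$ is the probability that a neighbour of a point of cost $j$ has cost $i$.
\item $k_{mod}$ is the largest cost with $p(0)\le p(1)\le\dots\le p(k_{mod})$. A cost $k$ is \emph{good enough} (GE) if $2k\le k_{mod}$.
\item For $\delta\ge1$ the weight $r(j,\delta)\ge0$ satisfies
\[\pn(j,j-\delta)+\pn(j,j+\delta)=r(j,\delta)\,\bigl(p(j-\delta)+p(j+\delta)\bigr).\]
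\item $\bar r(k)=\frac1k\sum_{\delta=1}^k r(k,\delta)$ and $\pbr^<(k)=\sum_{\delta=1}^k r(k,\delta)\,p(k-\delta)$.
\end{itemize}

\begin{definition}[Full NSF]
Full NSF holds from level $k$ if, for all $1\le j\le k$ and $\delta\ge1$,
\begin{align*}
\pn(j,j-\delta)&\ge r(j,\delta)\,p(j-\delta) &&\text{(normal)},\\
r(j,\delta)&\ge r(j,\delta+1),\\
r(i,\delta)&\ge r(j,\delta)&&\text{whenever }\delta\le i\le j.
\end{align*}
\end{definition}

\subsection{Formalising local descent}
One step from cost $j$ draws a cost $i$ with probability $\pn(j,i)$, and the current cost becomes $\min(i,j)$.
As in \cite{W21}, this is a process on cost levels, so it abstracts away from local optima.
We write $\steps(k,t)$ for the expected number of steps from cost $k$ to a cost of at most $t$.
Blind search needs $\blind(t)=1/p^<(t+1)$ steps on average.
We omit $t$ when it is $0$.
Local descent is \emph{beneficial} if $\steps(k,t)\le\blind(t)$.

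\subsection{Neighbours with equal cost}
\begin{definition}[Mobility]
The mobility from level $k$ is
\[\gamma(k)=\min_{1\le j\le k}\frac{1-\pn(j,j)}{1-p(j)}.\]
\end{definition}
Thus $\gamma(k)\ge1$ says that $\pn(j,j)\le p(j)$ for $1\le j\le k$.
This is the ``improvement condition'' of \cite[Requirement 4]{W21}, used there for single steps.

\section{Expected Rate of Improvement}
\subsection{Theorem on the benefit of local descent}
\begin{theorem}\label{thm:main}
Local descent is beneficial without a condition on the average weight.\\
Assuming
\begin{flalign*}
\quad&2\le 2k\le k_{mod}\quad\text{(GE)}&\\
&\text{full NSF holds from level }k&\\
&\gamma(k)>0&
\end{flalign*}
it follows that
\[\steps(k)\le\blind/\gamma(k).\]
In particular, if $\pn(j,j)\le p(j)$ for $1\le j\le k$, then $\steps(k)\le\blind$.
\end{theorem}
The proof is in \ref{app:main}.
It uses the condition on equal costs at every level, and bounds the time needed to pass below each level in turn.

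The examples in \ref{app:examples} establish the following.
\begin{itemize}
\item The hypotheses, with $\gamma(k)=1$, allow $\bar r(k)$ to be arbitrarily close to $1/2$.
\item For every $k$ and every $\gamma(k)\in(0,1]$, equality can hold.
\item For every $k\ge2$ the theorem fails if $k_{mod}=2k-1$. Nor can GE be replaced by the condition that $p(i)\ge p(0)$ for $i\le2k$.
\item For every $k\ge4$ descent can fail to be beneficial if $\pn(j,j)\le p(j)$ is required only at $j=k$.
\end{itemize}
The last point concerns the software experiments of \cite[section 5.4]{W21}, which normalise the weights at the starting level only.
They found no class in which descent loses, but such classes exist.

\subsection{Log-concave cost probabilities}
For many cost distributions, including uniform, linearly increasing and binomial ones, the starting level does give enough information.
\begin{theorem}\label{thm:logconcave}
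The whole descent gains at least the weighted gain of its first step.\\
Assuming
\begin{flalign*}
\quad&\text{full NSF holds from level $k$, and }r(k,1)>0&\\
&p\text{ is positive and log-concave on }0,\ldots,k-1&
\end{flalign*}
it follows that
\[\steps(k)\le\blind\times\frac{p^<(k)}{\pbr^<(k)}.\]
\end{theorem}
The proof is in \ref{app:cut}. Neither GE nor a condition on equal costs is needed.

If $p$ is also nondecreasing below $k$, Chebyshev's sum inequality gives $\pbr^<(k)/p^<(k)\ge\bar r(k)$.
The difference can be large.
Suppose that $p(i)$ is proportional to $2^i$ below $k$, and that only $r(k,1)$ is nonzero among the weights at level $k$.
The guaranteed gain is then more than $r(k,1)/2$, whereas $\bar r(k)=r(k,1)/k$.

\subsection{Arbitrary targets}
Write $\rho(\delta)=r(k,\min(\delta,k))$.
\begin{theorem}\label{thm:target}
A bound for every target.\\
Assuming
\begin{flalign*}
\quad&\text{full NSF holds from level $k$, and }r(k,1)>0&\\
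&0\le t<k\text{ and }p(t)>0&\\
&p(i)\le p(i')\text{ whenever $i\le t$ and $i\le i'<k$}&
\end{flalign*}
it follows that, for each integer $s\in 1,\ldots,t+1$ and with $n=k-t+s-1$,
\begin{equation}\label{eq:target}
\steps(k,t)\le n\Big/\sum_{i=t-s+1}^{t}\ \sum_{j=t+1}^{t+n}p(i)\,\rho(j-i).
\end{equation}
\end{theorem}
The proof is in \ref{app:cut}.

With $s=1$ the bound is $(k-t)/\bigl(p(t)\sum_{\delta=1}^{k-t}r(k,\delta)\bigr)$.
This gives the descent theorem of \cite{W24} and, for $t=0$, Theorem 7 of \cite{W21}.
It counts only the moves into the worst target level.
With $s=t+1$ all target levels count, and the bound equals $\blind(t)$ when all weights are $1$.

For example, take 200 equally likely levels, $k=50$ and $t=9$.
Let $r(50,\delta)=200/41$ for $\delta\le20$, and $0$ beyond.
Blind search needs 20 steps.
The bound with $s=1$ is about $84$, while the bound with $s=10$ is about $13.2$.

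The assumption on the size of the weights can be removed for general targets too.
\begin{corollary}\label{cor:target}
Let $0\le t<k$. Assuming
\begin{flalign*}
\quad&\text{full NSF holds from level $k$, and }\pn(k,k)\le p(k)&\\
&(2\mu+1)\,k\le k_{mod},\text{ where $p(t)>0$ and }\mu=p^<(t+1)/p(t)&
\end{flalign*}
it follows that $\steps(k,t)\le\blind(t)$.
\end{corollary}
The proof is in \ref{app:cut}.
Since $\mu\le t+1$ for nondecreasing $p$, the condition $(2t+3)k\le k_{mod}$ suffices.
The conclusion can fail when $k<k_{mod}<2(t+1)(k-t)$ (\ref{app:examples}).

\subsection{Continuous costs}
When the levels are made finer, $\mu$ grows without bound and the condition of \cite{W24} can no longer be met by fixed bounded weights.
The bound \eqref{eq:target} with $s=t+1$ has a limit.
\begin{theorem}\label{thm:continuous}
Let costs be nonnegative reals, and let $0<t<k$. Assume that
\begin{itemize}
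\item the cost of a random point has a density $p$, nondecreasing on $[0,k]$;
\item from any cost $x\in(t,k]$, the cost of a neighbour has density at least $r(x,x-z)\,p(z)$ at each $z<x$;
\item $r(k,\delta)$ is finite, nonnegative and nonincreasing in $\delta>0$, and $r(x,\delta)\ge r(k,\delta)$ for $\delta\le x$.
\end{itemize}
It follows that
\[\steps(k,t)\le k\Big/\int_0^t\!\!\int_t^{t+k}p(z)\,\rho(y-z)\,dy\,dz .\]
In particular, descent is beneficial if the average of $\rho(y-z)$, for $y$ uniform on $[t,t+k]$ and $z$ drawn from $p$ restricted to $[0,t]$, is at least $1$.
\end{theorem}
The proof is in \ref{app:cut}.
Here a condition on the weights cannot be avoided.
If costs are uniform and neighbours are uniform within distance $b$, then descent takes at least $(k-t)/b$ steps, although neighbours never have equal cost.

\section{Seeding local descent with blind search}
Let $\mathit{blsteps}(k)$ be the expected total number of steps if blind search runs until it finds a cost of at most $k$, and local descent continues from there to the optimum.
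\begin{corollary}
Under the assumptions of theorem \ref{thm:main}, with $\gamma(k)\ge1$, it follows that $\mathit{blsteps}(k)\le\blind$.
\end{corollary}
\begin{proof}
We use the argument of \cite[Theorem 8]{W21}.
The assumptions hold from every level $i\in1,\ldots,k$, so $\steps(i)\le\blind$.
Conditioning on the first sample gives
\[p^<(k+1)\,\mathit{blsteps}(k)=1+\sum_{i=1}^kp(i)\,\steps(i)\le p^<(k+1)\,\blind.\qedhere\]
\end{proof}

\section{The impact of this paper}
Under full NSF, the two alternative conditions for a beneficial single step now both extend to complete descents.
The condition on equal costs must hold at every level of the descent, and the good enough cost $k_{mod}/2$ is then exactly the right limit on the starting cost.

The results share the abstraction of \cite{W21}, and say nothing about escaping local optima in a particular instance.
For targets above the optimum, we have not determined the exact value of $k_{mod}$ needed in corollary \ref{cor:target}.

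\appendix

\section{Bounding descent by cuts}\label{app:cut}
\subsection{The cut lemma}
Assume full NSF from level $k$. For $1\le l\le j\le k$ put
\[Q(j,l)=\sum_{i<l}r(j,j-i)\,p(i).\]
By normality, this is a lower bound on the probability of passing from $j$ to a cost below $l$.
It is nonincreasing in $j$, because $r(j+1,j+1-i)\le r(j+1,j-i)\le r(j,j-i)$.

Fix $m\in1,\ldots,k$, and suppose that $Q(j,j)>0$ for $m\le j\le k$.
This holds in each application, since $Q(j,j)\ge r(k,1)\,p(j-1)$.
Define $G_k,\ldots,G_m$ and $v_m,\ldots,v_k$ by the triangular systems
\begin{equation}\label{eq:systems}
\sum_{j=l}^kG_j\,Q(j,l)=1\quad(m\le l\le k),\qquad
\sum_{l=m}^jv_l\,Q(j,l)=1\quad(m\le j\le k).
\end{equation}
The $G_j$ do not depend on $m$.
Put $\tau_m=\sum_{j=m}^kG_j$ and $V(j)=\sum_{l=m}^jv_l$, with $V(j)=0$ for $j<m$.
The second system can be rewritten as
\begin{equation}\label{eq:drift}
\sum_{i<j}r(j,j-i)\,p(i)\,\bigl(V(j)-V(i)\bigr)=1\qquad(m\le j\le k).
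\end{equation}

\begin{lemma}\label{lem:cut}
All $v_l$ are nonnegative, and $\steps(k,m-1)\le V(k)=\tau_m$.
Moreover, if numbers $y_m,\ldots,y_k$ satisfy $\sum_{j=l}^ky_jQ(j,l)\ge C>0$ for all $m\le l\le k$, then $\tau_m\le\frac1C\sum_jy_j$.
\end{lemma}
\begin{proof}
We have $v_m>0$ and
\[v_{j+1}Q(j+1,j+1)=\sum_{l=m}^jv_l\bigl(Q(j,l)-Q(j+1,l)\bigr),\]
so $v_l\ge0$ by induction.
Thus $V$ is nondecreasing.
By normality and \eqref{eq:drift}, each step from a cost of at least $m$ lowers $V$ by at least $1$ in expectation.
If $T$ is the time to pass below $m$, this gives $\mathbb E\min(T,N)\le V(k)$ for all $N$, and hence $\mathbb E\,T\le V(k)$.

For any $y$, the second system in \eqref{eq:systems} gives
$\sum_jy_j=\sum_lv_l\sum_{j\ge l}y_jQ(j,l)$.
Taking $y=G$ shows that $\tau_m=V(k)$. The last claim follows from the same identity.
\end{proof}
This proof uses only the monotonicity of the weights and the lower bounds on the probabilities of improving moves.
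So it applies to any descent that satisfies those lower bounds at every step, conditionally on its past.

\subsection{Proof of theorem \ref{thm:logconcave}}
Take $m=1$ and $y_j=p(k-j)$, so that $\sum_jy_j=p^<(k)$.
Log-concavity gives $p(a)p(b)\ge p(0)p(a+b)$ for $a+b<k$.
Fix $l$. For each $\delta\in1,\ldots,k$, the sum $\sum_{j\ge l}y_jQ(j,l)$ contains the term with $j=\max(l,\delta)$ and $i=j-\delta$.
That term is
\[p(k-j)\,p(j-\delta)\,r(j,\delta)\ge p(0)\,p(k-\delta)\,r(k,\delta).\]
So lemma \ref{lem:cut} applies with $C=p(0)\,\pbr^<(k)$. \qed

\subsection{Proof of theorem \ref{thm:target}}
Take $m=t+1$, $y_j=1$ for $j<k$, and $y_k=s$, so that $\sum_jy_j=n$.
Note that $t+n=k+s-1$.
Since $\rho$ is nonincreasing and $r(j,j-i)\ge\rho(j-i)$,
\begin{equation}\label{eq:rectangle}
\sum_{j=l}^ky_jQ(j,l)\ge\sum_{i<l}\ \sum_{j=l}^{k+s-1}p(i)\,\rho(j-i).
\end{equation}
We show that this is at least the double sum in \eqref{eq:target}.

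Fix a difference $\delta$.
The pairs $(i,j)$ in \eqref{eq:target} with $j-i=\delta$ have consecutive values of $j$, and there are at most $\min(\delta,s)$ of them.
If all have $j\ge l$, they occur in \eqref{eq:rectangle}.
Otherwise translate them upwards until the smallest $j$ equals $l$.
The translated pairs have $j\le l+s-1\le k+s-1$ and $i\le l-1$, so they occur in \eqref{eq:rectangle}.
Translation does not decrease $p(i)$.
Lemma \ref{lem:cut} completes the proof. \qed

\subsection{Proof of corollary \ref{cor:target}}
We first record a consequence of the condition on equal costs.
For a level $j$ and $1\le b<j$, write
\[\theta_j=r(j,j),\qquad\eta_b=r(j,b)-r(j,b+1),\qquad
F(b)=\sum_{\delta=1}^b\frac{p(j-\delta)+p(j+\delta)}{1-p(j)}.\]
For all $\delta\ge1$ we have $r(j,\delta)\le\theta_j+\sum_{b=\delta}^{j-1}\eta_b$, with equality if $\delta\le j$. Therefore
\begin{equation}\label{eq:norm}
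\sum_{i\ne j}r(j,|i-j|)\,p(i)\ge1-p(j)
\quad\Longrightarrow\quad
\theta_j+\sum_{b=1}^{j-1}\eta_bF(b)\ge1.
\end{equation}
The sum on the left is $1-\pn(j,j)$.

Now take $j=k$ and $U=\sum_{\delta\le b}p(k+\delta)$.
By monotonicity the numerator of $F(b)$ is at most $2U$, and the denominator is at least $(k_{mod}-k)U/b$.
So $F(b)\le b/(\mu k)$, and \eqref{eq:norm} gives
\[\sum_{\delta=1}^k\bigl(\rho(\delta)-\theta_k\bigr)=\sum_{b=1}^{k-1}b\,\eta_b\ge\mu k(1-\theta_k).\]
Apply theorem \ref{thm:target} with $s=t+1$, so that $n=k$.
Every weight in its double sum is at least $\theta_k$, and the terms with $i=t$ have $j-i=1,\ldots,k$.
The double sum is therefore at least
$k\theta_k\,p^<(t+1)+p(t)\,\mu k(1-\theta_k)=k\,p^<(t+1)$. \qed

\subsection{Proof of theorem \ref{thm:continuous}}
We may assume that the integral is positive.
For an integer $T$ put $h=t/(T+1)$.
Let level $i$ be the interval $(ih,(i+1)h]$, with cost $0$ included in level $0$, and let $p_h(i)$ be its probability.
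The target consists of the levels up to $T$, and the start lies in level $K=\lceil k/h\rceil-1$.
The function $p_h$ is nondecreasing below $K$.

From any cost in level $j$, a step reaches level $i<j$ with probability at least $\rho((j-i+1)h)\,p_h(i)$.
By the remark after lemma \ref{lem:cut}, the proof of theorem \ref{thm:target} applies with the weights $\rho((\delta+1)h)$.
Taking $s=T+1$ gives, for small $h$,
\begin{align*}
\steps(k,t)&\le Kh\Big/\sum_{i=0}^T\sum_{j=T+1}^{T+K}h\,p_h(i)\,\rho((j-i+1)h)\\
&\le Kh\Big/\int_0^t\!\!\int_t^{t+Kh}p(z)\,\rho(y-z+2h)\,dy\,dz.
\end{align*}
Let $T\to\infty$. Then $Kh\to k$, and the monotone function $\rho$ is continuous almost everywhere.
Fatou's lemma gives the result. \qed

\section{Proof of the benefit of local descent}\label{app:main}
\subsection{Normalisation}
Since $\gamma(k)>0$, we have $r(k,1)>0$.
By lemma \ref{lem:cut} it suffices to show that $\tau_1\le1/(\gamma(k)\,p(0))$.
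Dividing all weights by $\gamma(k)$ preserves their monotonicity and multiplies $\tau_1$ by $\gamma(k)$.
So we may assume that the premise of \eqref{eq:norm} holds for $1\le j\le k$, and we must show that $\tau_1\le1/p(0)$.

We write
\begin{gather*}
q_i=\frac{p(i)}{p(k-1)},\qquad \pi_i=\frac{p(i)}{p(0)},\qquad q=q_0,\qquad w=1+q,\qquad f=1-q,\\
w_j=1+q_{k-j}\quad(1\le j\le k),\qquad W=\sum_{j=1}^kw_j.
\end{gather*}
Thus $q_i=q\pi_i$ and $w\le w_j\le2$.
Change the unit of time by multiplying $G$, $\tau$, $v$ and $V$ by $Wp(0)$, and divide $Q$ by $p(0)$.
The right hand sides in \eqref{eq:systems} become $W$, and \eqref{eq:drift} becomes
\begin{equation}\label{eq:D}
\sum_{\delta=1}^jr(j,\delta)\,\pi_{j-\delta}\bigl(V(j)-V(j-\delta)\bigr)=W\qquad(m\le j\le k).
\end{equation}
We shall prove that
\begin{equation}\label{eq:tail}
\tau_m\le\sum_{j=m}^kw_j\qquad(1\le m\le k).
\end{equation}
The case $m=1$ is the theorem.
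Lemma \ref{lem:upper} proves \eqref{eq:tail} for the upper half of the levels, and lemma \ref{lem:lower} extends it downwards.

\subsection{Using the condition on equal costs}
Say that numbers $c_1,\ldots,c_j$ \emph{dominate at level $j$} if
\[\sum_{\delta=1}^bc_\delta\ge\sum_{\delta=1}^b(1+q_{j-\delta})\quad(1\le b<j),
\qquad\sum_{\delta=1}^jc_\delta\ge W.\]
They dominate \emph{strictly} if all these inequalities are strict.

\begin{lemma}\label{lem:dominate}
If $1\le j\le k$ and $c$ dominates at level $j$, then $\sum_{\delta=1}^jc_\delta\,r(j,\delta)\ge W$.
If $c$ dominates strictly, the inequality is strict.
\end{lemma}
\begin{proof}
Fix $b<j$. Put $L=\sum_{\delta\le b}q_{j-\delta}$ and $u=\frac1b\sum_{\delta\le b}q_{j+\delta}$, so that
$F(b)=(L+bu)/\sum_{i\ne j}q_i$.
We claim that $F(b)\le(L+b)/W$.

If $u\le1$, this holds because
$\sum_{i\ne j}q_i\ge\sum_{i\le2k,\,i\ne k}q_i\ge W$.

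If $u>1$, put $P=\sum_{i<j}q_i$.
By GE we have $q_i\ge u$ for $j+b\le i\le2k$. Hence
\[F(b)\le\frac{L+bu}{P+(2k-j)u}\le\frac{L+b}{P+2k-j}\le\frac{L+b}{W}.\]
For the middle step, the fraction is nonincreasing in $u$, since $L/b\ge P/j\ge P/(2k-j)$.
The last step uses $q_i\le1$ for $i<k$. This proves the claim.

Summation by parts and \eqref{eq:norm} now give
\[\sum_\delta c_\delta\,r(j,\delta)=\theta_j\sum_{\delta\le j}c_\delta+\sum_{b<j}\eta_b\sum_{\delta\le b}c_\delta
\ge W\Bigl(\theta_j+\sum_{b<j}\eta_bF(b)\Bigr)\ge W.\]
For the strict version apply this to $(1-\varepsilon)c$, with $\varepsilon>0$ small.
\end{proof}

\subsection{The upper half of the levels}
\begin{lemma}\label{lem:upper}
If $2\le m\le k\le2m$, then \eqref{eq:tail} holds.
\end{lemma}
\begin{proof}
Suppose, for contradiction, that
\begin{equation}\label{eq:suppose}
V(k)=\tau_m>\sum_{j=m}^kw_j\ge(k-m+1)\,w.
\end{equation}
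In each case below we use \eqref{eq:D} to find strictly dominating numbers $c$ with $\sum_\delta c_\delta r(j,\delta)\le W$.
This contradicts lemma \ref{lem:dominate}.

For $i<k$ put $e_i=1-1/\pi_i$.
These numbers are nondecreasing in $i$ and satisfy
\[0\le q_i-q\le e_i\le e_{k-1}=f,\qquad\pi_i(w-e_i)=1+q_i.\]
Put $P_m=\sum_{i<m}\pi_i$.
Since $W=kw+\sum_{i<k}(q_i-q)$ and $q_i-q\le\pi_i-1$, we have
\begin{equation}\label{eq:mass}
P_mx-W\ge mx-kw-\sum_{i=m}^{k-1}(q_i-q)\qquad\text{for all }x\ge1.
\end{equation}

If $m=k$, the coefficients in \eqref{eq:D} are $\pi_{k-\delta}V(k)>1+q_{k-\delta}$, and they dominate strictly.
So assume that $m<k$, and write $a=V(m)$.

\medskip\noindent\emph{Step 1: the excess lies at level $m$.}
For $m\le j\le k$ put $\phi(j)=V(j)-\sum_{i=m}^{j-1}(w-e_i)$.
By \eqref{eq:suppose}, $\phi(k)>w+\sum_{i=m}^{k-1}e_i$.
Let $n$ be the smallest maximiser of $\phi$, and suppose that $n>m$.
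Then $V(n)-V(i)>w-e_i$ for $m\le i<n$, and
\[V(n)\ge\phi(k)+w-e_m>2w+\sum_{i=m+1}^{k-1}e_i.\]
So each coefficient $c_\delta=\pi_{n-\delta}(V(n)-V(n-\delta))$ in \eqref{eq:D} exceeds $1+q_{n-\delta}$.
Their sum is at least $P_mV(n)$, and by \eqref{eq:mass}
\[P_mV(n)-W>(2m-k)\,w+(m-1)\sum_{i=m+1}^{k-1}e_i-e_m\ge0.\]
The last inequality follows from $e_{m+1}\ge e_m$ if $m\le k-2$, and from $2m-k=m-1\ge1$ if $m=k-1$.
Thus $c$ dominates strictly at level $n$, a contradiction.

Therefore $n=m$, which gives
\begin{equation}\label{eq:a}
a\ge\phi(k)>w+f=2,\qquad V(j)\le a+(j-m)\,w\quad(m\le j\le k).
\end{equation}

\medskip\noindent\emph{Step 2: combining levels $m$ and $k$.}
Put $D_\delta=V(k)-V(k-\delta)$.
By \eqref{eq:suppose} and \eqref{eq:a},
\begin{align*}
a+D_\delta&>(\delta+1)\,w&&\text{if }\delta\le k-m,\\
D_\delta&>(k-m+1)\,w&&\text{if }\delta>k-m.
\end{align*}
In particular $a+D_1>2w$, and $a+D_\delta>3w$ for $\delta\ge2$.

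Add \eqref{eq:D} at level $m$ to $q$ times \eqref{eq:D} at level $k$, and divide by $w$.
Since $r(m,\delta)\,\pi_{m-\delta}\ge r(k,\delta)$ for $\delta\le m$, we obtain
\[\sum_{\delta=1}^kc_\delta\,r(k,\delta)\le W,\qquad
c_\delta=\frac{a\,\mathbf 1_{\delta\le m}+q_{k-\delta}D_\delta}{w}.\]
Put $s_\delta=c_\delta-(1+q_{k-\delta})$.
Then $c$ dominates strictly at level $k$ exactly when all partial sums of $s_1,\ldots,s_k$ are positive.
Writing $x=q_{k-\delta}\in[q,1]$, we have three estimates.
\begin{itemize}
\item $s_1=(a+D_1)/w-2>0$.
\item For $2\le\delta\le m$ we have $wc_\delta=(1-x)a+x(a+D_\delta)>2(1-x)+3wx$. Hence
\[s_\delta>\frac{f+2qx}{w}\ge\beta,\qquad\text{where }\beta=\frac{1-q+2q^2}{1+q}>0.\]
\item For $\delta>m$ we have $\delta>k-m$, so $s_\delta>(k-m)\,q-1$.
\end{itemize}

If $m=k-1$, then $D_m>2w$, so $s_m>2/w+q-1$.
Thus $s_m+s_k>2q^2/w$, and all partial sums are positive.

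If $m\le k-2$, there are $m-1$ terms exceeding $\beta$, followed by $k-m\le m$ terms exceeding $-(1-2q)$.
Now $\beta\ge f/w\ge1-2q$.
Moreover $\beta\ge2(1-2q)$ when $q\ge1/3$, as this inequality is equivalent to $(3q-1)(2q+1)\ge0$.
So all partial sums are positive, unless
\begin{equation}\label{eq:exception}
k=2m,\qquad q<1/3,\qquad s_1<1-2q.
\end{equation}

\medskip\noindent\emph{Step 3: the remaining case \eqref{eq:exception}.}
Suppose that $v_j<2q$ for all $j>m$. Then
\[a+D_1=V(k)-\sum_{j=m+1}^{k-1}v_j>(m+1)w-2q(m-1)=2w+(m-1)f.\]
This gives $s_1>f/w\ge1-2q$, contrary to \eqref{eq:exception}.
So there is a largest $n>m$ with $v_n\ge2q$.

Put $g=q_m-q\ge0$.
Since $k=2m$ we have $w_m=w+g$, so \eqref{eq:suppose} gives $V(k)>(m+1)w+g$.
Consequently
\begin{equation}\label{eq:last}
\begin{split}
a&\ge\phi(k)>w+f+g,\\
V(n)&\ge V(k)-2q(m-1)>2w+(m-1)f+g.
\end{split}
\end{equation}
Averaging \eqref{eq:D} at levels $m$ and $n$ gives $\sum_{\delta=1}^nc_\delta\,r(n,\delta)\le W$, where now
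\[c_\delta=\tfrac12\Bigl(a\,\pi_{m-\delta}\,\mathbf 1_{\delta\le m}+\pi_{n-\delta}\bigl(V(n)-V(n-\delta)\bigr)\Bigr).\]
For $\delta\le m$, the bounds $a>2$ and $v_n\ge2q$ give $c_\delta>1+q_{n-\delta}$.
For $\delta>m$ we have $n-\delta<m$, so $c_\delta=\frac12\pi_{n-\delta}V(n)>\pi_{n-\delta}\,w\ge1+q_{n-\delta}$.

Finally, keeping the terms with $n-\delta\le m$ in the second part of $c_\delta$,
\[\sum_\delta c_\delta\ge\tfrac12P_m\bigl(a+V(n)\bigr)+\tfrac12\bigl(V(n)-a\bigr).\]
By \eqref{eq:mass} and \eqref{eq:last},
\begin{align*}
\sum_\delta c_\delta-W&\ge\tfrac{m-1}2\,a+\tfrac{m+1}2\,V(n)-2mw-g-(m-1)f\\
&>\tfrac{m-1}2\,(mf-w)+(m-1)g.
\end{align*}
This is positive, because $mf\ge2(1-q)>1+q=w$.
So $c$ dominates strictly at level $n$, which is the last contradiction needed.
\end{proof}

\subsection{The lower half of the levels}
\begin{lemma}\label{lem:lower}
Assume that $m=1$ or $2m<k$, and that \eqref{eq:tail} holds at all levels above $m$.
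Then it holds at $m$.
\end{lemma}
\begin{proof}
Put $n=k-m+1$. Since $\pi_i\ge1$ and $r(j,j-i)\ge r(n,j-i)$ for $j\le n$,
\[\sum_{j=m}^kw_jQ(j,m)\ge\sum_{j=m}^n\sum_{i=0}^{m-1}w_j\,r(n,j-i)=\sum_{\delta=1}^nc_\delta\,r(n,\delta),\]
where $c_\delta$ collects the terms with $j-i=\delta$.
We check that $c$ dominates at level $n$.

The term with $j=\max(m,\delta)$ gives
$c_\delta\ge1+q_{k-\max(m,\delta)}\ge1+q_{n-\delta}$.
Also $\sum_\delta c_\delta=m\Sigma$, where $\Sigma=\sum_{j=m}^nw_j$.
If $m=1$ then $\Sigma=W$.
Otherwise $\Sigma$ has at least three terms, so $\Sigma\ge2+w_n$, and
\[W=\Sigma+\sum_{j=1}^{m-1}(w_j+w_{k+1-j})\le\Sigma+(m-1)(2+w_n)\le m\Sigma.\]
Lemma \ref{lem:dominate} therefore gives
$\sum_{j\ge m}w_jQ(j,m)\ge W=\sum_{j\ge m}G_jQ(j,m)$.

Put $x_l=\sum_{j\ge l}(w_j-G_j)$. Summation by parts turns the last inequality into
\[x_m\,Q(m,m)\ge\sum_{l=m+1}^kx_l\,\bigl(Q(l-1,m)-Q(l,m)\bigr).\]
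The right hand side is nonnegative by assumption, so $x_m\ge0$.
\end{proof}

Lemmas \ref{lem:upper} and \ref{lem:lower} establish \eqref{eq:tail} for $m=k,k-1,\ldots,1$.
This proves theorem \ref{thm:main}.

\section{Limits on relaxing the requirements}\label{app:examples}
As in \cite{W21}, a problem class is specified by its probabilities.
In each example $\pn(j,i)=r(j,|i-j|)\,p(i)$ for $i\ne j$, and $\pn(j,j)$ takes the remaining probability.
Weights that are not mentioned are zero.
Full NSF holds from level $k$ throughout.

\subsection{An average weight close to one half}\label{ex:half}
Let $k\ge2$ and $0<q<1$.
Put $q_i=q$ for $0\le i\le k-2$, and $q_i=1$ for $k-1\le i\le2k$.
Let $N=\sum_iq_i$, $p(i)=q_i/N$ and $R=(N-1)/2=(k+1+(k-1)q)/2$.
For $1\le j\le k$ put $d_j=q_{j-1}+q_{j+1}$, and take
\[r(j,1)=R,\qquad r(j,\delta)=1-\frac{(R-1)\,d_j}{N-q_j-d_j}\quad(\delta\ge2).\]
The second expression is at most $1$, is nonincreasing in $j$, and vanishes at $j=k$.
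Also $\pn(j,j)=p(j)$ at each of these levels, so theorem \ref{thm:main} applies with $\gamma(k)=1$.
Yet $\bar r(k)=R/k<1$, and this tends to $1/2$ as $q\to0$ and $k\to\infty$.

\subsection{The condition on equal costs at the starting level only}
Keep $p$ and $r(j,1)=R$ from \ref{ex:half}, but set all other weights to zero.
GE holds and $\pn(k,k)=p(k)$.
Descent visits every level, so
\[\frac{\steps(k)}{\blind}=\frac{2(k-1+q)}{k+1+(k-1)q}.\]
This exceeds $1$ whenever $k\ge4$, and it can be arbitrarily close to $2$.
For instance, take $k=4$, counts $1,1,1,5,5,5,5,5,5$ and $R=2.8$.
Descent needs about $37.7$ steps, and blind search needs $33$.

\subsection{Equality, and the limit on the starting cost}
Let $p$ be uniform on $0,\ldots,K$ with $K>k$, and let $r(j,1)=\gamma K/2$ with $0<\gamma\le1$.
Then $k_{mod}=K$, $\gamma(k)=\gamma$ and
\[\frac{\steps(k,t)}{\blind(t)}=\frac{2(t+1)(k-t)}{\gamma K}.\]
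For $t=0$ and $K=2k$, theorem \ref{thm:main} holds with equality.
For $t=0$, $k\ge2$ and $K=2k-1$, its conclusion fails.
For $\gamma=1$ and $K<2(t+1)(k-t)$, descent to the target $t$ is not beneficial.

\subsection{Cost probabilities that are not monotone}
Take $k=2$ and counts $1,1,1,3,1$, so that $p(i)\ge p(0)$ for all $i\le2k$.
Let $r(1,1)=r(2,1)=3/2$, and $r(1,\delta)=3/4$ for $\delta\ge2$.
Then $\pn(j,j)=p(j)$ for $j=1,2$, but $\steps(2)=28/3>7=\blind$.

\end{document}
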